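# Sharp Window Lengths for Gaussian Approximation in Partially Observed Chaotic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smoothing and filtering for chaotic systems with a quadratic nonlinearity, observed partially at time step $h$ with Gaussian noise of variance $\sigma_Z^2$. Put $\varepsilon=\sigma_Z\sqrt h$. For a window of fixed length $T$, Paulin, Jasra, Crisan and Beskos proved that the smoother and the filter are within $O(\varepsilon)$ of a Gaussian in total variation, and that the MAP estimator is asymptotically optimal. We let $T$ grow as $\varepsilon\to0$. Along typical orbits with extreme Lyapunov exponents $\lambda_1>0>\lambda_d$, the smoother stays approximately Gaussian up to $T\approx\lambda_1^{-1}\log(1/\varepsilon)$, and the filter up to $T\approx|\lambda_d|^{-1}\log(1/\varepsilon)$. Under a curvature condition both thresholds are sharp. Below them we find the exact exponent of the distance to the nearest Gaussian. On logarithmic windows above them, the distance to every log-concave law tends to one. In contrast, Gaussian approximation in Wasserstein distance and optimality of the MAP persist on all logarithmic windows, and on polynomially long windows for hyperbolic sets. We verify all assumptions for the Lorenz 63 attractor, and for algebraically generic chaotic measures of the Lorenz 96 model in every dimension.

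## 1 Introduction

Variational data assimilation fits a trajectory of a deterministic model to a window of noisy data, and describes the remaining uncertainty by a Gaussian. A longer window contains more information, but for a chaotic model it also makes the problem more nonlinear. This paper determines how long the window can be.

We consider the system
$$\dot u=F(u):=-Au-B(u,u)+f,\qquad u\in\mathbb R^d,\tag{1.1}$$
where $A$ is a matrix and $B$ is a symmetric bilinear map. We assume that $\langle F(v),v\rangle\le0$ whenever $R\le|v|\le R'$, for some $R'>R>0$, so that the closed ball $\mathcal B_R$ is forward invariant. The data are
$$Y_i=Hu(t_i)+Z_i,\qquad t_i=ih,\quad 0\le i\le k,\quad T=kh>0,$$
where $H$ is a $d_o\times d$ matrix and the $Z_i$ are independent $\mathcal N(0,\sigma_Z^2I)$ vectors. We write $\varepsilon=\sigma_Z\sqrt h$ and assume $\varepsilon\le1$. A prior on the initial point gives a posterior law $\mu_t$ for the state at each time $t\in[0,T]$. The smoother is $\mu_0$ and the filter is $\mu_T$.

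Paulin, Jasra, Crisan and Beskos [14, Theorems 2.1–2.4] proved that, for fixed $T$, both laws are Gaussian up to errors $O(\varepsilon)$ in total variation and $O(\varepsilon^2)$ in Wasserstein distance. They deduced that the mean square errors of the maximum-a-posteriori (MAP) estimator and the posterior mean differ by $O(\varepsilon^3)$. Their constants involve derivatives of the flow, which grow exponentially with $T$.

Our contribution is to find the true dependence on $T$. For a typical orbit with Lyapunov exponents $\lambda_1\ge\dots\ge\lambda_d$, where $\lambda_1>0>\lambda_d$, set
$$\gamma(t)=\max\{\lambda_1(T-t),\ |\lambda_d|\,t\}.\tag{1.2}$$

1. A Gaussian computed from the data approximates $\mu_t$ in total variation with error at most $\varepsilon e^{\gamma(t)+o(T)}$.
2. This is optimal under a curvature condition. Suppose $\gamma(t)/\log(1/\varepsilon)\to\rho\in(0,\infty)$. The distance from $\mu_t$ to the nearest Gaussian is $\varepsilon^{1-\rho+o(1)}$ if $\rho<1$, and tends to one if $\rho>1$.
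3. The Wasserstein and mean square error bounds hold with constants $e^{o(T)}$. Thus the MAP remains optimal well after the total variation approximation has failed.

The threshold has a geometric explanation. Up to subexponential factors, $\mu_t$ has length $\varepsilon$ along the orbit and thickness $\varepsilon e^{-\gamma(t)}$ in its thinnest direction. Over that length the orbit bends by $\varepsilon^2$, and $\varepsilon e^{\gamma(t)}$ is the ratio of the bend to the thickness.

Since [14], Konen and Nickl [10] have proved a functional Bernstein–von Mises theorem for the two-dimensional Navier–Stokes equations. Their model is infinite dimensional, unlike ours, but its time horizon is fixed. General bounds for the Laplace approximation appear in [7, 9, 18], and Katsevich [8] identifies the leading, cubic, part of its error. These bounds are expressed through derivatives of the log-posterior and do not by themselves give the dependence on the window.

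For long windows, Sanz-Alonso and Stuart [17] prove accuracy of the filter. Paulin et al. [15] show that the posterior need not concentrate, because it spreads along sets of mutually asymptotic orbits. The link between Lyapunov exponents and the *linearised* error covariance goes back at least to Pires, Vautard and Talagrand [13], who also discuss how the cost function deteriorates. Rigorous results for linear dynamics are in Bocquet et al. [3]. We know of no earlier sharp threshold for the nonlinear posterior.

Our main tool is borrowed from hyperbolic dynamics. We label a trajectory by its expanding coordinates at time $T$ and its other coordinates at time $0$, as in Shilnikov's boundary value problem [19]. Related splittings are used in shadowing-based assimilation [5]. In these coordinates the posterior is nearly Gaussian, so the exponential loss is a parameter effect in the sense of Bates and Watts [2]. The comparison of unnormalised densities near the truth, followed by a tail bound, follows the pattern of [14].

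Section 1.1 fixes notation, Section 2 states the results, and Section 3 treats the Lorenz models. Section 4 contains preliminary results and Section 5 the main proofs. Two constructions are deferred to the Appendix.

### 1.1 Preliminaries

We write $v(t)=\Psi_t(v)$ for the solution started at $v$, $\Phi_t=H\Psi_t$, and $J$ for the Jacobian. On $\mathcal B_R$ the field $F$ is Lipschitz with constant $G=\|A\|+2\|B\|R$. Hence, for $v,w\in\mathcal B_R$ and $s,t\ge0$,
$$|v(t)-w(t)|\le e^{G|t-s|}\,|v(s)-w(s)|.\tag{1.3}$$

Let $u$ be the true initial point. Define
$$\langle g,g'\rangle_h=h\sum_{i=0}^k g(t_i)\cdot g'(t_i),\qquad g_v(t)=\Phi_t(v)-\Phi_t(u),\qquad \Delta(v)=\sup_{0\le t\le T}|v(t)-u(t)|.$$
For a prior density $q$ on $\mathcal B_R$, the smoother has density proportional to $qe^{-\ell}$, where
$$\ell(v)=\frac{\|g_v\|_h^2-2\langle g_v,Z\rangle_h}{2\varepsilon^2}.$$
The law $\mu_t$ is the image of $\mu_0$ under $\Psi_t$, and $\mu^{\rm path}$ is the posterior law of the whole trajectory. The Wasserstein distance $d_W$ on $C([0,T];\mathbb R^d)$ is the supremum of differences of integrals over functions that are 1-Lipschitz for the supremum norm. It dominates the Wasserstein distance between the marginals at any time.

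The noise enters our bounds only through
$$\zeta=1+\frac{\max_{j\le k}|Z_0+\dots+Z_j|}{\sigma_Z\sqrt{k+1}}.$$
By Lévy's maximal inequality,
$$\mathbb P(\zeta>1+s)\le4d_o\,e^{-s^2/(2d_o)}.\tag{1.4}$$

Throughout, $\nu$ is an ergodic invariant probability measure carried by the interior of $\mathcal B_R$. By Oseledets' theorem [12], for $\nu$-almost every $x$ there is an equivariant splitting of $\mathbb R^d$ with one subspace for each distinct Lyapunov exponent $\lambda$. Nonzero vectors $w$ in that subspace satisfy $t^{-1}\log|J\Psi_t(x)w|\to\lambda$ as $t\to\pm\infty$. Moreover, $t^{-1}\log|\det J\Psi_t(x)|\to\sum_i\lambda_i$.

Let $P_+(x)$ and $P_-(x)$ be the projections of this splitting onto the subspaces of $\lambda_1$ and $\lambda_d$. The vector $J\Psi_t(x)F(x)=F(x(t))$ is bounded for $t\in\mathbb R$, so $F(x)$ has no component with nonzero exponent.

## 2 Main results

We collect the relevant properties of the true orbit in one number $K$, on which all our bounds depend polynomially.

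**Assumption 2.1.** There is $K\ge2+T$ such that $R-|u|\ge1/K$ and the following hold.

(a) $\Delta(v)\le K\|g_v\|_h$ for every $v\in\mathcal B_R$.

(b) The equation $\dot w=JF(u(t))w$ has a fundamental matrix $L(t)D(t)$ with $C^1$ factors. Here $D=\operatorname{diag}(D_+,D_-)$ is block diagonal, either block may be absent, and $D_+(T)=I$, $D_-(0)=I$. For $0\le s\le t\le T$,
$$\|L(t)\|,\quad\|L(t)^{-1}\|,\quad\|D_+(s)D_+(t)^{-1}\|,\quad\|D_-(t)D_-(s)^{-1}\|\ \le K.$$

We then define $\gamma(t)$ by $e^{\gamma(t)}=\max\{1,\|D(t)^{-1}\|\}$.

**Assumption 2.2.** The prior density is positive on $\mathcal B_R$, and $\log q$ is Lipschitz there.

Let $O_{\tau,c}$ be the set of $x\in\mathcal B_R$ such that
$$\int_0^\tau|\Phi_s(v)-\Phi_s(x)|^2\,ds\ge c|v-x|^2\quad\text{for all }v\in\mathcal B_R.$$
We call $x$ *observable* if it lies in $O_{\tau,c}$ for some $\tau,c>0$. Assumption 2.1 of [14] requires $|u|<R$ and $\|g_v\|_h^2\ge c|v-u|^2$ for all $v\in\mathcal B_R$ and all small $h$. Letting $h\to0$ shows that it implies observability. The next proposition shows that long windows need nothing more.

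**Proposition 2.1.** Assumption 2.1 holds in each of the following cases.

(i) *Fixed windows.* Suppose $T$ is fixed and Assumption 2.1 of [14] holds. Then one can take $\gamma=0$ and $K$ independent of $\sigma_Z$ and of small $h$.

(ii) *Typical orbits.* Suppose the observable points have positive $\nu$-measure. There is $h_0>0$ such that for $\nu$-almost every $u$, all $h\le h_0$ and all $T\ge T_0(u)$, one can take
$$K=K(u,T)=e^{o(T)},\qquad D(t)=\operatorname{diag}\big(e^{\lambda_i(t-\tau_i)}\big).$$
Here $\tau_i=T$ if $\lambda_i>0$, and $\tau_i=0$ otherwise. The same holds for every interior point whose orbit approaches such a typical orbit exponentially fast. If $\lambda_1>0>\lambda_d$, then $\gamma$ is given by (1.2).

(iii) *Hyperbolic sets.* Suppose $u$ lies in a compact uniformly hyperbolic invariant set in the interior of $\mathcal B_R$, without equilibria and consisting of observable points. Then one can take $K=C+T$ for all small $h$ and large $T$, with $C$ independent of $u$, $h$ and $T$.

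The proof is in Appendix A.1. Below, "the model" means $(A,B,f,H,R,q)$.

### 2.1 Gaussian approximation

Let $\hat u$ be a measurably chosen maximiser of the smoothing density, and put
$$A_k(v)=\sum_{i=0}^kJ\Phi_{t_i}(v)^\top J\Phi_{t_i}(v).$$
Let $\mu^{\rm path}_{\mathcal G}$ be the law of the process
$$t\mapsto\hat u(t)+J\Psi_t(\hat u)V,\qquad V\sim\mathcal N\big(0,\sigma_Z^2A_k(\hat u)^{-1}\big),$$
and let $\mu_{t,\mathcal G}$ be its marginal at time $t$. This is the Laplace approximation with Gauss–Newton covariance. It depends only on the data. If $A_k(\hat u)$ is singular, we define it to be an arbitrary Gaussian.

**Theorem 2.1 (Gaussian approximation on long windows).** Suppose Assumptions 2.1 and 2.2 hold. There is $p$, depending only on the model, such that on the event $K^p\zeta\varepsilon\le1$ the matrix $A_k(\hat u)$ is positive definite and
$$d_{TV}(\mu_t,\mu_{t,\mathcal G})\le K^p\zeta\,\varepsilon e^{\gamma(t)}\quad\text{for all }t\in[0,T],\tag{2.1}$$
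$$d_W(\mu^{\rm path},\mu^{\rm path}_{\mathcal G})\le K^p\zeta\,\varepsilon^2.\tag{2.2}$$

In case (i) of Proposition 2.1, this gives the rates of [14, Theorems 2.1 and 2.2]. By (1.4), the factor $\log^2(1/\delta)$ that appears there at confidence level $1-\delta$ becomes $\log^{1/2}(1/\delta)$. In case (ii), the bound (2.2) is $\varepsilon^{2-o(1)}$ whenever $T=O(\log(1/\varepsilon))$.

For a linear system, the posterior is Gaussian apart from the effect of the prior. A converse to (2.1) therefore needs some nondegeneracy.

**Assumption 2.3.** We have $\lambda_1>0>\lambda_d$. For $\nu$-almost every $x$, the acceleration $\ddot x=JF(x)F(x)$ satisfies $P_+(x)\ddot x\ne0$ and $P_-(x)\ddot x\ne0$.

A density $\varphi$ is *quasi-concave* if all sets $\{\varphi>c\}$ are convex. Every log-concave density is quasi-concave.

**Theorem 2.2 (Sharpness).** Suppose Assumptions 2.2 and 2.3 hold and the observable points have positive $\nu$-measure. Let $u\sim\nu$ be independent of the noise. Consider a deterministic sequence of parameters $(\sigma_Z,h,T,t)$ with $h\le h_0$, $t\in[0,T]$, $\varepsilon\to0$ and
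$$\frac{\max\{\lambda_1(T-t),\,|\lambda_d|t\}}{\log(1/\varepsilon)}\to\rho\in(0,\infty).$$

(i) If $\rho<1$, then both $d_{TV}(\mu_t,\mu_{t,\mathcal G})$ and the infimum of $d_{TV}(\mu_t,\cdot)$ over all Gaussian laws equal $\varepsilon^{1-\rho+o(1)}$, where $o(1)$ tends to zero in probability.

(ii) If $\rho>1$, then the infimum of $d_{TV}(\mu_t,\cdot)$ over all laws with a quasi-concave density tends to one in probability.

For $t=0$, both conclusions also hold conditionally on $\nu$-almost every $u$.

**Remark 2.1.** The critical window is $\lambda_1^{-1}\log(1/\varepsilon)$ for the smoother and $|\lambda_d|^{-1}\log(1/\varepsilon)$ for the filter. Thus the filter loses Gaussianity through the strongest *contraction* of the system. The infima are taken after the data are seen, so no choice of mean and covariance avoids the failure.

### 2.2 MAP estimators

Let $\bar u_t$ be the mean of $\mu_t$. Define $\Sigma_t$ through the Cramér–Rao matrix
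$$\varepsilon^2\Sigma_t=\sigma_Z^2\,J\Psi_t(u)A_k(u)^{-1}J\Psi_t(u)^\top.$$

**Theorem 2.3 (Mean square error of the MAP and the posterior mean).** Suppose Assumptions 2.1 and 2.2 hold. There is $p$, depending only on the model, such that for every $t\in[0,T]$ and for both choices $U_t=\hat u(t)$ and $U_t=\bar u_t$,
$$\Big|\mathbb E\big[|U_t-u(t)|^2\,\big|\,u\big]-\varepsilon^2\operatorname{tr}\Sigma_t\Big|\le K^p\varepsilon^3.$$
Moreover, $\operatorname{tr}\Sigma_t\ge K^{-p}\|D(t)\|^2$.

**Remark 2.2.** The factor $e^{\gamma(t)}$ does not appear. In case (ii) of Proposition 2.1, if $\nu$ is not a point mass, then zero is an exponent and $\|D(t)\|=1$. The ratio of the two mean square errors then differs from one by at most $\varepsilon^{1-o(1)}$, uniformly in $t$, for every $T=O(\log(1/\varepsilon))$. In case (iii), the flow direction keeps $\|D(t)\|$ bounded below, and the ratio tends to one for $T\le\varepsilon^{-c}$ with some $c>0$.

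## 3 Application to the Lorenz models

We call $\nu$ *algebraically generic* if the zero set of every nonzero polynomial is $\nu$-null. For such measures, Assumption 2.3 can be checked at a single point.

Let $\mathcal V(x)$ be the span of $F(x)$ and the vectors $J\Psi_t(x)^{-1}\ddot x(t)$, $t\ge0$, for as long as the solution exists. Since
$$\frac d{dt}\big[J\Psi_t(x)^{-1}\ddot x(t)\big]=-2\,J\Psi_t(x)^{-1}B(\dot x(t),\dot x(t)),\tag{3.1}$$
the vectors on the right also lie in $\mathcal V(x)$.

**Lemma 3.1.** Suppose $\mathcal V(x_0)=\mathbb R^d$ for some $x_0\in\mathbb R^d$. Then every algebraically generic $\nu$ with $\lambda_1>0>\lambda_d$ satisfies Assumption 2.3.

*Proof.* By analyticity, $\mathcal V(x)$ is spanned by $F(x)$ and the Taylor coefficients of $J\Psi_t(x)^{-1}\ddot x(t)$ at $t=0$. These are polynomial in $x$, so $\mathcal V(x)=\mathbb R^d$ almost everywhere.

Suppose $P_+(x)\ddot x=0$ on a set of positive measure. By the ergodic theorem and equivariance, for almost every $u$ the analytic function $P_+(u)J\Psi_t(u)^{-1}\ddot u(t)$ vanishes on a set of times of positive measure. It therefore vanishes identically. Since also $P_+(u)F(u)=0$, we obtain $\mathcal V(u)\subset\ker P_+(u)$, a contradiction. The same argument applies to $P_-$. ∎

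For observability we use [14, Proposition 2.1]. It implies that an interior point $x$ is observable if, for some $j$, the map sending $v$ to the time derivatives of $Hv(t)$ at $0$ of orders $0,\dots,j$ distinguishes $x$ from all other points of $\mathcal B_R$ and has injective differential at $x$. In both examples we take $R$ sufficiently large.

### 3.1 The Lorenz 63 model

The equations
$$\dot u_1=10(u_2-u_1),\qquad\dot u_2=28u_1-u_2-u_1u_3,\qquad\dot u_3=u_1u_2-\tfrac83u_3$$
have a trapping ball after a translation of $u_3$.

**Proposition 3.1.** Suppose $u_1$ is observed. Let $\nu$ have $\lambda_1>0$ and not be carried by an equilibrium or a periodic orbit. Then $\nu$-almost every point is observable and Assumption 2.3 holds.

*Proof.* We first show that $\nu$ is algebraically generic. Otherwise, by ergodicity and analyticity, some nonzero polynomial vanishes along a typical orbit. The ideal of real polynomials vanishing on that orbit is prime, by analyticity, and is stable under $F\cdot\nabla$.

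If this ideal has height one, it is generated by a nonconstant polynomial $P$ that divides $F\cdot\nabla P$. The classification of invariant algebraic surfaces of the Lorenz system [11, 20] shows that no such $P$ exists at these parameter values. If the height is larger, the orbit lies in an algebraic set of dimension at most one, whose intersection with $\mathcal B_R$ has finite length. But a typical orbit is injective, and has infinite length because $\int|F|\,d\nu>0$. So $\nu$ is algebraically generic.

The divergence of $F$ is $-41/3$, so $\lambda_3<0$. At $x=(0,1,0)$ we have
$$F=(10,-1,0),\qquad\ddot x=(-110,281,10),\qquad B(F,F)=(0,0,10).$$
These vectors are independent, and Lemma 3.1 applies. Finally, the formulas $u_2=u_1+\dot u_1/10$ and $u_3=(28u_1-u_2-\dot u_2)/u_1$ give observability whenever $u_1\ne0$. ∎

The Lorenz attractor supports an ergodic physical measure with a positive exponent [1, 21], and Theorems 2.1–2.3 apply to it. With the usual numerical values $\lambda_1\approx0.906$ and $\lambda_3\approx-14.57$, the critical windows are about $1.10\log(1/\varepsilon)$ for the smoother and $0.069\log(1/\varepsilon)$ for the filter.

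### 3.2 The Lorenz 96 model

Here $\dot u_i=(u_{i+1}-u_{i-2})u_{i-1}-u_i+f$, with indices modulo $d$.

**Proposition 3.2.** Let $d\ge4$ and $f>0$, and suppose $u_1,u_2,u_3$ are observed. If $\nu$ is algebraically generic and $\lambda_1>0$, then $\nu$-almost every point is observable and Assumption 2.3 holds.

*Proof.* Interior points with no zero coordinate are observable, by the recursion in [14, Section 3.2]. The divergence is $-d$, so $\lambda_d<0$. It remains to check the hypothesis of Lemma 3.1.

Let $M$ be the Jacobian of $F$ at the equilibrium $x_*=(f,\dots,f)$. For $\omega^d=1$, the vector $e_\omega=(\omega^j)_j$ has eigenvalue $m(\omega)=-1+f(\omega-\omega^{-2})$. The only real values of $\omega-\omega^{-2}$ on the unit circle are $0$ and $-2$, so $M$ is invertible.

Take $x=x_*+\delta M^{-1}a$ in (3.1), divide by $-2\delta^2$, and let $\delta\to0$. The limit is
$$b(t,a)=e^{-tM}B(e^{tM}a,e^{tM}a).$$
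It suffices to find $a$ such that these vectors, at some $d$ times, have nonzero determinant. The determinant is polynomial in $a$, so complex $a$ may be used. Direct calculation gives
$$-2B(e_\alpha,e_\omega)=(\alpha\omega)^{-2}\big[(\alpha^3-1)\omega+(\omega^3-1)\alpha\big]e_{\alpha\omega},\tag{3.2}$$
$$m(\omega)-m(\alpha\omega)=f(1-\alpha)\big[\omega+(1+\alpha)(\alpha\omega)^{-2}\big].\tag{3.3}$$

If (3.2) vanishes, then $\alpha\omega(\alpha^2+\omega^2)=\alpha+\omega$, which forces $\alpha+\omega\ne0$. Combining this equation with its complex conjugate gives $(\alpha\omega)^3=1$. The bracket in (3.2) then equals $(\alpha^3-1)(\omega-\alpha^{-2})$, and either factor vanishing gives $\alpha^3=1$. Thus (3.2) is nonzero for all $\omega$ when $\alpha^3\ne1$.

For $\alpha\ne1$, the values of (3.3) at $\omega\ne\omega'$ coincide only if
$$(\alpha\omega\omega')^2=(1+\alpha)(\omega+\omega').\tag{3.4}$$
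We choose a $d$th root of unity $\alpha$ with $\alpha^3\ne1$ for which (3.4) is impossible.

- For even $d$, take $\alpha=-1$.
- For odd $d\ge7$, take $\alpha=-e^{-i\pi/d}$, so that $|1+\alpha|<1/2$.
- For $d=5$, take $\alpha$ primitive. The ring homomorphism $\mathbb Z[\alpha]\to\mathbb Z/5\mathbb Z$ with $\alpha\mapsto1$ would turn (3.4) into $1=4$.

Now let $a=e_\alpha+\eta\sum_{\omega\ne\alpha}e_\omega$. Consider the coefficient of $e_{\alpha\omega}$ in $b(t,a)$, divided by $\eta$ when $\omega\ne\alpha$. As $\eta\to0$ it tends to a nonzero multiple of $e^{(m(\alpha)+m(\omega)-m(\alpha\omega))t}$. These $d$ exponentials have distinct rates, so they are linearly independent. Hence the required determinant is nonzero for suitable times and small $\eta\ne0$. ∎

For this model, the existence of such a measure is a hypothesis, which we do not prove.

## 4 Preliminary results

Assumptions 2.1 and 2.2 are in force. We write $a\lesssim b$ if $a\le K^pb$ for some $p$ depending only on the model, and $O_K(b)$ for a quantity of norm $\lesssim b$. Since $K\ge2+T$, this notation absorbs constants and powers of $T$. We call a quantity *small* if it is at most $K^{-p}$ for a sufficiently large such $p$.

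**Lemma 4.1 (Localisation).** Every $C^1$ function $g:[0,T]\to\mathbb R^{d_o}$ satisfies
$$|\langle g,Z\rangle_h|\le\sqrt{2T}\,\varepsilon\zeta\,\big(\|g\|_\infty+T\|\dot g\|_\infty\big).\tag{4.1}$$
For some $p$ and all $v\in\mathcal B_R$,
$$\ell(v)\ge\frac{\Delta(v)^2}{2K^2\varepsilon^2}-\frac{K^p\zeta\,\Delta(v)}{\varepsilon}.\tag{4.2}$$
Moreover, $\Delta(\hat u)\lesssim\varepsilon\zeta$, and $\ell(\hat u)$ is bounded above by a constant of the model.

*Proof.* With $S_j=Z_0+\dots+Z_j$, summation by parts gives
$$\sum_{i\le k}g(t_i)\cdot Z_i=g(T)\cdot S_k-\sum_{i<k}\big(g(t_{i+1})-g(t_i)\big)\cdot S_i.$$
Since $h|S_j|\le\sqrt{2T}\,\varepsilon\zeta$, we obtain (4.1). Both $\|g_v\|_\infty$ and $\|\dot g_v\|_\infty$ are $\lesssim\Delta(v)$, so (4.2) follows from (4.1) and Assumption 2.1(a).

Comparing the posterior density at $\hat u$ and at $u$ gives $\ell(\hat u)\le\operatorname{Lip}(\log q)\,\Delta(\hat u)$. The last two claims follow from this, (4.2) and $\Delta\le2R$. ∎

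We now introduce the new coordinates. Put
$$\Lambda=\dot DD^{-1},\qquad B_t(z,z')=-L(t)^{-1}B\big(L(t)z,L(t)z'\big).$$
Then $u(t)+L(t)z(t)$ solves (1.1) exactly when $\dot z=\Lambda z+B_t(z,z)$. This equation, with the boundary conditions $z_+(T)=\theta_+$ and $z_-(0)=\theta_-$, is equivalent to
$$z=D\theta+Q(z,z),\tag{4.3}$$
where
$$Q(z,z')_+(t)=-\int_t^TD_+(t)D_+(s)^{-1}B_s\big(z(s),z'(s)\big)_+\,ds,$$
$$Q(z,z')_-(t)=\int_0^tD_-(t)D_-(s)^{-1}B_s\big(z(s),z'(s)\big)_-\,ds.$$
The boundary data of the trajectory started at $v$ are
$$\Theta(v)=\Big(\big[L(T)^{-1}(v(T)-u(T))\big]_+,\ \big[L(0)^{-1}(v-u)\big]_-\Big),$$
and they satisfy $|\Theta(v)|\le\sqrt2K\Delta(v)$.

**Lemma 4.2 (Boundary value coordinates).** There are $r_0=K^{-p_0}$, with $p_0$ depending only on the model, and a solution $z(\cdot\,;\theta)$ of (4.3), analytic in $|\theta|<r_0$, with the following properties.

(a) $\|z\|_\infty\le2K|\theta|$ and $\|\partial_\theta^nz\|_\infty\lesssim1$, with an exponent that may depend on $n$.

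(b) The function $x(t;\theta)=u(t)+L(t)z(t;\theta)$ is the trajectory of an interior point $\chi(\theta)$ of $\mathcal B_R$. The map $\chi$ is a diffeomorphism onto its image, with inverse $\Theta$. For $r\le r_0$, the image of $\{|\theta|<r\}$ contains every $v\in\mathcal B_R$ with $\Delta(v)\le r/(2K)$.

(c) For all $t\in[0,T]$, $\ \det\partial_\theta z(t;\theta)=\det D(t)\cdot\exp\big(O_K(|\theta|)\big)$.

(d) Let $g(\theta)=g_{\chi(\theta)}$ and $\mathcal I(\theta)_{ij}=\langle\partial_ig(\theta),\partial_jg(\theta)\rangle_h$. Then $\|\mathcal I\|$, $\|\mathcal I^{-1}\|$ and $\|\partial_\theta\mathcal I\|$ are all $\lesssim1$.

The proof is in Appendix A.2. Part (c) shows that the prior is nearly flat in the new coordinates, although $\chi$ may be exponentially ill conditioned.

When $\varepsilon\zeta$ is small, Lemma 4.1 gives $\hat u=\chi(\hat\theta)$ with $|\hat\theta|\lesssim\varepsilon\zeta$. We write
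$$\hat{\mathcal I}=\mathcal I(\hat\theta),\qquad\Gamma=\mathcal N(\hat\theta,\varepsilon^2\hat{\mathcal I}^{-1}),\qquad y=(\theta-\hat\theta)/\varepsilon.$$

**Proposition 4.1 (Gaussian approximation in the new coordinates).** There is $r=K^{-p_1}\le r_0$, with $p_1$ depending only on the model, such that the following holds when $\varepsilon\zeta$ is small. Let $U=\{|\theta|<r\}$, and let $\pi$ be the image under $\Theta$ of the restriction of $\mu_0$ to $\chi(U)$. Then
$$\int_U(1+|y|)\,d|\pi-\Gamma|\lesssim\varepsilon\zeta,\qquad\mu_0\big(\chi(U)^c\big)+\int_{U^c}(1+|y|)\,d\Gamma\lesssim\varepsilon^2.$$

*Proof.* Let $\psi=\ell\circ\chi$. The point $\hat\theta$ is an interior minimiser of $\psi-\log q\circ\chi$, and $\log q\circ\chi$ has Lipschitz constant $\lesssim1$. Hence
$$|\nabla\psi(\hat\theta)|\lesssim1.\tag{4.4}$$
The Hessian satisfies $\varepsilon^2\nabla^2\psi=\mathcal I+\langle\partial_\theta^2g,\,g-Z\rangle_h$. Since $\dot g=H(F(x)-F(u))$, Lemma 4.2(a) shows that $\partial_\theta^2g$ and its time derivative are $O_K(1)$. By (4.1) and Lemma 4.2(d),
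$$\|\varepsilon^2\nabla^2\psi(\theta)-\hat{\mathcal I}\|\lesssim|\theta-\hat\theta|+\varepsilon\zeta.\tag{4.5}$$

The density of $\pi$ is proportional to $e^{-\psi}(q\circ\chi)|\det J\chi|$. By (4.4), (4.5) and Lemma 4.2(c), its ratio to its value at $\hat\theta$ equals $\exp(-\frac12y^\top\hat{\mathcal I}y+E(y))$, where
$$|E(y)|\lesssim(\varepsilon|y|+\varepsilon\zeta)(1+|y|^2).$$
The implied exponent does not depend on $r$. On $U$ we have $\varepsilon|y|\le2r$. Choosing first $r$ and then $\varepsilon\zeta$ small, we get $|\hat\theta|\le r/2$ and $|E(y)|\le1+\frac14y^\top\hat{\mathcal I}y$ on $U$. The inequality $|e^E-1|\le|E|e^{|E|}$ and the moments of $\mathcal N(0,2\hat{\mathcal I}^{-1})$ now give
$$\int_U(1+|y|)\,|e^{E}-1|\,d\Gamma\lesssim\varepsilon\zeta.\tag{4.6}$$
Outside $U$ we have $|y|\ge r/(2\varepsilon)$, so Markov's inequality gives the stated tail bound for $\Gamma$.

Let $\tilde\mu$ be the multiple of $\mu_0$ whose image on $U$ is $e^E\Gamma$. Its density at $v\in\mathcal B_R$ is
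$$\frac{(\det\hat{\mathcal I})^{1/2}}{(2\pi\varepsilon^2)^{d/2}\,|\det J\chi(\hat\theta)|}\cdot\frac{q(v)}{q(\hat u)}\,e^{\ell(\hat u)-\ell(v)}\ \lesssim\ \varepsilon^{-d}e^{dGT}e^{-\ell(v)}.$$
Here we used Lemma 4.2(c) and the fact that $D_+(0)^{-1}$ is a block of $L(T)^{-1}J\Psi_T(u)L(0)$.

Outside $\chi(U)$ we have $\Delta(v)>r/(2K)$. For small $\varepsilon\zeta$, inequality (4.2) then gives
$$\ell(v)\ge\frac{r^2}{16K^4\varepsilon^2}\ge dGT+\frac1\varepsilon.$$
Thus $\tilde\mu(\chi(U)^c)\lesssim\varepsilon^{-d}e^{-1/\varepsilon}\lesssim\varepsilon^2$. Together with (4.6), this shows that $\tilde\mu$ has mass $1+O_K(\varepsilon\zeta)$. Dividing by this mass proves the proposition. ∎

## 5 Proof of the main results

### 5.1 Gaussian approximation

*Proof of Theorem 2.1.* By the chain rule, $\hat{\mathcal I}=h\,J\chi(\hat\theta)^\top A_k(\hat u)J\chi(\hat\theta)$. So $A_k(\hat u)$ is positive definite, and $\mu^{\rm path}_{\mathcal G}$ is the law of
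$$x(\cdot\,;\hat\theta)+\varepsilon\,\partial_\theta x(\cdot\,;\hat\theta)\,y,\qquad y\sim\mathcal N(0,\hat{\mathcal I}^{-1}).\tag{5.1}$$

*Wasserstein distance.* Take a 1-Lipschitz function on path space that vanishes at the path $\hat u(\cdot)$. Its absolute value is at most $2R$ on every trajectory in $\mathcal B_R$. It is $O_K(\varepsilon|y|)$ both at $x(\cdot\,;\theta)$ and at the path (5.1). For $\theta\in U$, these two paths differ by $O_K(\varepsilon^2|y|^2)$. The difference of its integrals under the two laws is therefore
$$\lesssim\ \mu_0\big(\chi(U)^c\big)+\varepsilon\int_U|y|\,d|\pi-\Gamma|+\varepsilon^2\int|y|^2\,d\Gamma+\varepsilon\int_{U^c}|y|\,d\Gamma.$$
By Proposition 4.1 this is $\lesssim\varepsilon^2\zeta$, which proves (2.2).

*Total variation distance.* Fix $t$ and put $\beta=\varepsilon e^{\gamma(t)}$. We may assume that $\beta\zeta$ is small, since otherwise (2.1) is trivial. From $\partial_\theta z(t;\hat\theta)=D(t)+O_K(\varepsilon\zeta)$ we get $\|\partial_\theta z(t;\hat\theta)^{-1}\|\le2e^{\gamma(t)}$.

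Let $\mathcal A(y)$ be the value of (5.1) at time $t$. This is an affine bijection. Define $S$ by $x(t;\hat\theta+\varepsilon y)=\mathcal A(S(y))$. By Lemma 4.2(a),
$$|S(y)-y|\lesssim\beta|y|^2,\qquad\|JS(y)-I\|\lesssim\beta|y|.$$
Let $\phi$ be the density of $\mathcal N(0,\hat{\mathcal I}^{-1})$, and let $V=\{|y|\le K^{-p}/\beta\}$ with $p$ large. Then $\hat\theta+\varepsilon V\subset U$. Also $\|JS-I\|\le1/2$ on $V$, so $S$ is injective there. On $V$ we have $(\phi\circ S)\det JS=\phi\,e^{E_1}$, where
$$|E_1(y)|\lesssim\beta(|y|+|y|^3),\qquad|E_1(y)|\le1+\tfrac14y^\top\hat{\mathcal I}y.$$
As in (4.6), $\int_V\phi\,|e^{E_1}-1|\lesssim\beta$. By a change of variables, this integral is the $L^1$ distance between the image of $\phi1_V$ under $S$ and $\phi1_{S(V)}$.

Markov's inequality gives $\int_{V^c}\phi\lesssim\beta$. So the image of $\phi1_V$ is within $O_K(\beta)$ of $\phi$ in $L^1$. By Proposition 4.1, it is also within $O_K(\varepsilon\zeta+\beta)$ of the image of $\mu_t$ under $\mathcal A^{-1}$. This proves (2.1). ∎

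### 5.2 Sharpness

We work in the setting of Theorem 2.2, with $L$ and $D$ as constructed for Proposition 2.1(ii). Write $\gamma=\gamma(t)$ and
$$\beta=\varepsilon e^\gamma=\varepsilon^{1-\rho+o(1)}.$$
The ratio $\gamma/T$ lies between two positive constants, so $T\to\infty$ and $T=O(\log(1/\varepsilon))$.

We have $K(u,T)=e^{o(T)}$ almost surely, the variables $\zeta$ are tight, and $u(t)$ has law $\nu$. Hence there is a deterministic sequence $K=\varepsilon^{-o(1)}$, tending to infinity, such that with probability tending to one Assumption 2.1 holds and
$$\zeta\le K,\qquad|P_\pm(u(t))\,\ddot u(t)|\ge1/K.\tag{5.2}$$
For $t=0$, the same is true conditionally on almost every $u$.

The rest of the argument is deterministic on this event, far enough along the sequence. Every fixed power of $K$ is $\varepsilon^{-o(1)}$. The exponents in $\lesssim$ may now also depend on the integer $n$ used below.

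Define
$$w(y)=\varepsilon^{-1}D(t)^{-1}z(t;\varepsilon y)\quad(\varepsilon y\in U),\qquad C(y,y')=e^{-\gamma}D(t)^{-1}Q(Dy,Dy')(t),$$
and set $w(y)=y$ when $\varepsilon y\notin U$. Then $\|C\|\lesssim1$, and (4.3) gives
$$w(y)=y+\beta C(y,y)+O_K(\beta\varepsilon|y|^3).\tag{5.3}$$
This also holds when $\varepsilon y\notin U$, because then $\varepsilon|y|\ge r$.

Let $\xi\sim\mathcal N(\hat\theta/\varepsilon,\hat{\mathcal I}^{-1})$. Its density and each of its moments are $\lesssim1$. By Proposition 4.1, the law of $w(\xi)$ is within $O_K(\varepsilon)$ in total variation of an invertible affine image of $\mu_t$. Both classes of laws in Theorem 2.2 are affine invariant, so it suffices to study $w(\xi)$.

**Lemma 5.1 (Curvature).** There is a vector $a$ with $|a|\lesssim1$ such that $b=C(a,a)$ satisfies
$$|b|\gtrsim1,\qquad|C(a,b)|\lesssim e^{-c\gamma},$$
where $c>0$ depends only on the Lyapunov exponents.

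*Proof.* Time shifts of the true orbit are trajectories. For small $s\ge0$, put $\theta(s)=\Theta(u(s))$, so that
$$z(t;\theta(s))=L(t)^{-1}\big(u(t+s)-u(t)\big).$$
The formula for $\Theta$ shows that $a=\theta'(0)$ and $\theta''(0)$ are $O_K(1)$. Differentiating twice at $s=0$ gives
$$L(t)^{-1}\ddot u(t)=D(t)\theta''(0)+2Q(Da,Da)(t).$$
The columns of $L(t)$ lie in the Oseledets subspaces at $u(t)$. We apply (5.2) with $P_+$ if $\gamma=\lambda_1(T-t)$, and with $P_-$ otherwise. This gives an index $j$ with $D_{jj}(t)=e^{-\gamma}$ and $|(L(t)^{-1}\ddot u(t))_j|\gtrsim1$. The $j$th component of $D(t)\theta''(0)$ is $O_K(e^{-\gamma})$, which is negligible. Hence $|b_j|\gtrsim1$.

Let $\lambda^*$ be the largest of the numbers $|\lambda_i|$, let $\lambda_*$ be the smallest nonzero one, and put $c=\lambda_*/\lambda^*$. For every $l$ we have $|b_l|\lesssim e^{-\gamma}/D_{ll}(t)$. Thus, for $s\in[0,T]$,
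$$|D(s)b|\lesssim e^{-\gamma}\max_l\frac{D_{ll}(s)}{D_{ll}(t)}\le\exp\big(-\gamma+\min\{\gamma,\lambda^*|t-s|\}\big).$$
If $\lambda_i=0$, then $D_{ii}(t)=1$ and $|C(a,b)_i|\lesssim e^{-\gamma}$. Otherwise the $i$th kernel in $Q$ is at most $e^{-\lambda_*|t-s|}$, and
$$|C(a,b)_i|\lesssim\sup_{x\ge0}\exp\big(-cx-\gamma+\min\{\gamma,x\}\big)\le e^{-c\gamma}.\qquad∎$$

*Proof of Theorem 2.2(i).* The upper bound follows from (2.1). For the lower bound we find a linear functional of $w(\xi)$ with a large third cumulant.

Consider the cubic form $c_3(y)=\langle\hat{\mathcal I}y,C(y,y)\rangle$. By Lemma 5.1, its derivative at $a$ in the direction $b$ is
$$\langle\hat{\mathcal I}b,b\rangle+2\langle\hat{\mathcal I}a,C(a,b)\rangle\gtrsim1.$$
Since $|a|,|b|\lesssim1$ and all norms on cubic forms are equivalent, some unit vector $y_0$ has $|c_3(y_0)|\gtrsim1$. Put
$$X=\langle\hat{\mathcal I}y_0,w(\xi)\rangle,\qquad X_0=\langle\hat{\mathcal I}y_0,\xi\rangle,\qquad X_1=\langle\hat{\mathcal I}y_0,C(\xi,\xi)\rangle.$$
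We have $\operatorname{Cov}(\xi,X_0)=y_0$, so Wick's formula gives $\operatorname{Cov}\big((X_0-\mathbb EX_0)^2,X_1\big)=2c_3(y_0)$. By (5.3) and multilinearity of cumulants,
$$\kappa_3(X)=6\beta\,c_3(y_0)+O_K(\beta^2).$$
As $\rho<1$, it follows that $|\kappa_3(X)|\gtrsim\beta$. Each moment of $X$ is $\lesssim1$.

Let $X'$ be a real Gaussian variable, possibly degenerate, whose law is at total variation distance $\eta\le1/2$ from that of $X$. Then $|X'|\le4\mathbb E|X|$ with probability at least $1/4$. This forces its standard deviation and mean to be $O_K(1)$.

Couple the two variables so that $\mathbb P(X\ne X')=\eta$. For each integer $n\ge2$, Hölder's inequality gives
$$|\mathbb EX^j-\mathbb EX'^j|\lesssim\eta^{1-1/n},\qquad j=1,2,3.$$
Since $\kappa_3(X')=0$, we obtain $\eta^{1-1/n}\gtrsim\beta$, uniformly in $X'$. As $n$ is arbitrary, $\eta\ge\varepsilon^{1-\rho+o(1)}$.

Linear functionals preserve Gaussianity and do not increase total variation distance. So the same bound holds for the distance from $w(\xi)$ to every Gaussian on $\mathbb R^d$. The error $O_K(\varepsilon)$ in passing back to $\mu_t$ is negligible because $\rho>0$. ∎

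For part (ii) we use two classical inequalities.

- *Brudnyi–Ganzburg* [4]. If $P$ is a real polynomial of degree at most $n$, and $\mathcal E$ is a subset of positive volume of a convex body $V\subset\mathbb R^d$, then $\sup_V|P|\le(4d\operatorname{vol}V/\operatorname{vol}\mathcal E)^n\sup_{\mathcal E}|P|$.
- *Rogers–Shephard* [16]. A convex body $\mathcal S\subset\mathbb R^d$ satisfies $\operatorname{vol}(\mathcal S-\mathcal S)\le4^d\operatorname{vol}\mathcal S$.

*Proof of Theorem 2.2(ii).* Let $V$ be a centred ball of radius $K^p\ge1$ with $\mathbb P(\xi\notin V)\le1/K$. Eventually $\varepsilon V\subset U$. By Lemma 4.2, the map $w$ is then injective on $V$, with Jacobian determinant in $[1/2,2]$.

Let $\varphi$ be a quasi-concave density, and put
$$\mathcal S=\{\varphi>1/(K\operatorname{vol}V)\},\qquad\mathcal E=\{y\in V:w(y)\in\mathcal S\}.$$
The set $\mathcal S$ is convex, with volume at most $K\operatorname{vol}V\lesssim1$. The set $w(V)\setminus\mathcal S$ has mass at most $2/K$ under $\varphi$. Under the law of $w(\xi)$, its mass is at least $1-1/K-\mathbb P(\xi\in\mathcal E)$. It therefore suffices to show that eventually $\mathbb P(\xi\in\mathcal E)\le1/K$ for all $\varphi$.

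Suppose instead that $\mathbb P(\xi\in\mathcal E)>1/K$. Then $\operatorname{vol}\mathcal E\gtrsim1$ and $\operatorname{vol}w(\mathcal E)\gtrsim1$. Let $\mathcal K$ be the closed convex hull of $w(\mathcal E)-w(\mathcal E)$. It is a symmetric convex body, and the Rogers–Shephard inequality gives
$$1\lesssim\operatorname{vol}\mathcal K\lesssim1.\tag{5.4}$$
By Lemma 4.2(a), its diameter is $\lesssim e^\gamma$. Its volume is at most its minimal width times the $(d-1)$th power of its diameter. So $\mathcal K$ contains a centred ball of radius $\gtrsim e^{-(d-1)\gamma}$.

Fix an integer $n>d\rho$, and let $P$ be the Taylor polynomial of $w$ at $0$ of degree $n$. On $V$ we have $|w-P|\lesssim e^\gamma\varepsilon^n$, so eventually $w-P$ takes values in $\mathcal K$. Fixing $y_1\in\mathcal E$, we get $P(y)-w(y_1)\in2\mathcal K$ for all $y\in\mathcal E$.

Let $\|\cdot\|_{\mathcal K}$ be the norm with unit ball $\mathcal K$. We apply the Brudnyi–Ganzburg inequality after composing with each linear functional of dual norm one. This gives $\|P-w(y_1)\|_{\mathcal K}\lesssim1$ on $V$. Hence every nonconstant coefficient of $P$ has $\mathcal K$-norm $\lesssim1$.

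By (5.3), the linear part of $P$ is the identity and its quadratic part is $\beta C$. So the coordinate vectors $e_i$ and the vector $\beta b=\beta C(a,a)$ all have $\mathcal K$-norm $\lesssim1$. Choose $j$ with $|b_j|\gtrsim1$. The convex hull of $\pm\beta b$ and the vectors $\pm e_i$, $i\ne j$, has volume $\gtrsim\beta$. Thus $\operatorname{vol}\mathcal K\gtrsim\beta=\varepsilon^{1-\rho+o(1)}$. This contradicts (5.4), because $\rho>1$. ∎

### 5.3 Comparison of mean square errors

*Proof of Theorem 2.3.* Define
$$\theta^{\rm lin}=\mathcal I(0)^{-1}\langle\partial_\theta g(0),Z\rangle_h,\qquad W_t=L(t)D(t)\theta^{\rm lin}.$$
Then $\theta^{\rm lin}\sim\mathcal N(0,\varepsilon^2\mathcal I(0)^{-1})$, and $|W_t|\lesssim\varepsilon\zeta$ by (4.1). The chain rule gives
$$\Sigma_t=L(t)D(t)\,\mathcal I(0)^{-1}D(t)^\top L(t)^\top.$$
So $\mathbb E|W_t|^2=\varepsilon^2\operatorname{tr}\Sigma_t$ and $\operatorname{tr}\Sigma_t\gtrsim\|D(t)\|^2$. We claim that both estimators satisfy, for every realisation of the noise,
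$$|U_t-u(t)-W_t|\lesssim\varepsilon^2\zeta^2.\tag{5.5}$$

Suppose first that $\varepsilon\zeta$ is small. We have $\varepsilon^2\nabla\psi(0)=-\mathcal I(0)\theta^{\rm lin}$. Integrating (4.5) from $0$ to $\hat\theta$ and using (4.4) gives $\hat\theta=\theta^{\rm lin}+O_K(\varepsilon^2\zeta^2)$. Lemma 4.2(a) then yields (5.5) for $\hat u(t)$. By (2.2) we have $|\bar u_t-\hat u(t)|\lesssim\varepsilon^2\zeta$, which yields it for $\bar u_t$.

If $\varepsilon\zeta$ is not small, then $\varepsilon\zeta\gtrsim1$, and the left side of (5.5) is at most $2R+|W_t|\lesssim\varepsilon^2\zeta^2$.

Finally, expand $|U_t-u(t)|^2$ using (5.5) and take expectations. The moments of $\zeta$ are bounded by (1.4), so the error is $O_K(\varepsilon^3)$. ∎

## 6 Conclusion

We have extended the Gaussian approximation and MAP theorems of [14] to growing windows. The total variation approximation has a sharp limit, set by the largest Lyapunov exponent for the smoother and by the smallest for the filter. The Wasserstein approximation and the optimality of the MAP continue past this limit.

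Several questions remain open. Theorem 2.2 does not cover the critical case $\rho=1$, or windows longer than every multiple of $\log(1/\varepsilon)$. We have not tracked the dependence on the dimension. We have also not extended the convergence theorem for Newton's method in [14] to long windows.

## A Appendix

### A.1 Proof of Proposition 2.1

For (i), take $D=D_-=I$ and $L(t)=J\Psi_t(u)$, and use (1.3). The other two cases need two facts about observability.

*Stability.* For each $(\tau,c)$ there is $\delta>0$ such that every $x'\in\mathcal B_R$ within distance $\delta$ of a point $x\in O_{\tau,c}$ belongs to $O_{\tau,c/4}$.

To see this, use the norm of $L^2[0,\tau]$. Letting $v\to x$ in the definition gives $\|J\Phi_\cdot(x)w\|\ge\sqrt c\,|w|$ for all $w$. By uniform continuity of $J\Phi$, the required inequality holds when both $v$ and $x'$ are within some $\delta_1$ of $x$. If $|v-x|>\delta_1$, then
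$$\|\Phi_\cdot(v)-\Phi_\cdot(x')\|\ge\sqrt c\,|v-x'|-C\delta,$$
which suffices when $\delta$ is small compared with $\delta_1$.

*Sampling.* For each $(\tau,c)$ there is $h_0>0$ with the following property. If $h\le h_0$, $0\le s\le T-\tau$ and $u(s)\in O_{\tau,c}$, then
$$\|g_v\|_h^2\ge\tfrac c2\,|v(s)-u(s)|^2\quad\text{for all }v\in\mathcal B_R.\tag{A.1}$$
Indeed, by (1.3) the function $|g_v|^2$ and its derivative are at most $C_\tau|v(s)-u(s)|^2$ in absolute value on $[s,s+\tau]$. Its integral over that interval thus differs from its Riemann sum by at most $C'_\tau h|v(s)-u(s)|^2$.

*Case (ii).* Choose $(\tau,c)$ with $\nu(O_{\tau,c})>0$. By Birkhoff's theorem, a typical orbit visits this set at a set of times with positive asymptotic density. Hence, uniformly in $t\in[0,T]$, there is a visit time in $[0,T-\tau]$ within $o(T)$ of $t$. Combining (A.1) with (1.3) gives Assumption 2.1(a) with $K=e^{o(T)}$. By stability, the same argument applies to every orbit asymptotic to a typical one.

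Let $\Lambda=\operatorname{diag}(\lambda_i)$, and let the columns of $L_0$ be a measurably chosen basis adapted to the Oseledets splitting at $u$. Put $L(t)=J\Psi_t(u)L_0e^{-t\Lambda}$. Its column norms and the absolute value of its determinant are $e^{o(t)}$. By Cramer's rule, $\|L(t)^{\pm1}\|\le e^{o(t)}$. This gives Assumption 2.1(b) with the stated $D$.

Along an exponentially asymptotic orbit, the linearised equation in the frame $L$ reads $\dot z=(\Lambda+N(t))z$ with $\int_0^\infty\|N\|\,dt<\infty$. Levinson's theorem [6, Chapter 1] states that such a system, with $\Lambda$ constant and diagonal, has a fundamental matrix $(I+o(1))e^{t\Lambda}$. We absorb the factor $I+o(1)$ into $L$.

*Case (iii).* By stability and compactness, the whole set lies in a single $O_{\tau,c}$. Then (A.1) and (1.3) give Assumption 2.1(a) with a constant independent of $T\ge\tau$.

Transport a basis of the unstable subspace by $J\Psi_t(u)$ and orthonormalise it by the Gram–Schmidt process. Do the same for the sum of the flow direction and the stable subspace. Let these two frames be the columns of $L(t)$. The angle between the two subspaces is bounded below, so $L^{\pm1}$ is bounded. In this frame the linearised flow is block diagonal. By uniform hyperbolicity, its first block is bounded backwards in time and its second block forwards. Normalising the blocks at $T$ and $0$ gives Assumption 2.1(b). ∎

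### A.2 Proof of Lemma 4.2

(a) In the supremum norm, $\|D\|\le K$ and $\|Q\|\le b_0:=(1+\|B\|)K^5$. If $K|\theta|\le1/(8b_0)$, then $z\mapsto D\theta+Q(z,z)$ maps the ball $\|z\|_\infty\le1/(4b_0)$ into itself and is a $1/2$-contraction there. Its unique fixed point in this ball satisfies $\|z\|_\infty\le2K|\theta|$.

The same holds for complex $\theta$, and the fixed point is a uniform limit of polynomials in $\theta$. Cauchy's estimates give the derivative bounds on a smaller ball.

(b) For small $r_0$ we have $|\chi(\theta)-u|\le2K^2|\theta|<1/K$, so $\chi(\theta)$ is an interior point. The boundary conditions give $\Theta\circ\chi=\mathrm{id}$, so $\chi$ is an injective local diffeomorphism.

Suppose $\Delta(v)\le r/(2K)$. Then $|\Theta(v)|<r$, and $L^{-1}(v(\cdot)-u(\cdot))$ solves (4.3) with $\theta=\Theta(v)$. Its norm is at most $r/2\le1/(4b_0)$. By uniqueness, $v=\chi(\Theta(v))$.

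(c) The matrix $\partial_\theta z$ solves the linear equation with coefficient $\Lambda+N$, where $N(t)=2B_t(z(t;\theta),\cdot)=O_K(|\theta|)$. Let $X=\partial z/\partial\theta_+$, so that $X_-(0)=0$ and $X_+(T)=I$. Since $z_-(0;\theta)=\theta_-$, we have $\det\partial_\theta z(0;\theta)=\det X_+(0)$.

Let $\Pi$ solve the Riccati equation
$$\dot\Pi=\Lambda_-\Pi-\Pi\Lambda_++\mathcal R,\qquad\Pi(0)=0,$$
where $\mathcal R=N_{-+}+N_{--}\Pi-\Pi N_{++}-\Pi N_{+-}\Pi$. Then
$$\Pi(t)=\int_0^tD_-(t)D_-(s)^{-1}\,\mathcal R(s)\,D_+(s)D_+(t)^{-1}\,ds.$$
As long as $\|\Pi\|\le1$, this gives $\|\Pi\|\le4K^2T\|N\|_\infty$, which is less than $1$ for small $r_0$. So $\Pi$ exists on $[0,T]$ with norm at most $1$.

The matrix $X_--\Pi X_+$ vanishes at $0$ and solves the homogeneous linear equation with coefficient $\Lambda_-+N_{--}-\Pi N_{+-}$. Hence it vanishes identically, and
$$\dot X_+=(\Lambda_++N_{++}+N_{+-}\Pi)X_+.$$
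Liouville's formula, integrated back from $X_+(T)=I$, gives $\det X_+(0)=\det D_+(0)\exp(O_K(|\theta|))$. This is the claim at $t=0$. Liouville's formula for the full matrix $\partial_\theta z$ extends it to every $t$.

(d) The bounds on $\mathcal I$ and $\partial_\theta\mathcal I$ follow from (a). By Assumption 2.1(a),
$$|\theta|\le\sqrt2K\Delta(\chi(\theta))\le\sqrt2K^2\|g(\theta)\|_h.$$
Letting $\theta\to0$ gives $\mathcal I(0)\succeq(2K^4)^{-1}I$. After decreasing $r_0$ once more, $\mathcal I(\theta)\succeq(4K^4)^{-1}I$ for all $|\theta|<r_0$. ∎
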